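\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\trans}{^{\scriptscriptstyle \mathsf T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{center}
{\Large \bf Risk Prediction with Doubly Censored EHR Data\\[2mm] without Chart Review}\vspace{.2in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Electronic health record (EHR) data show when a disease was first coded, not when it began. Codes can be late or false, and both errors may depend on the risk factors under study. Semi-supervised methods correct them with $n$ manually reviewed charts, and converge at rate $n^{-1/2}$ however large the cohort size $N$ is. We show that left censoring can take the place of chart review. In our model, patients who already have the disease at entry and patients who develop it later are coded after bounded delays with two unknown distributions, and false codes arrive with an unknown age-dependent intensity. When the observation window is noninformative and the age at entry varies, first-code times alone identify all three nuisance functions and the onset distribution, nonparametrically and at each covariate value. The only exceptions form an explicit four-parameter family of onset distributions, on which identification can fail. For the linear transformation model with stratum-specific recording errors, we construct a root-$N$ asymptotically normal estimator of the risk effects that uses no labels. Absolute risk is estimated at rate $N^{-2/5}$ when the two delay distributions differ and $N^{-2/7}$ when they agree. Both rates are optimal, and neither worsens with the smoothness of the delays. The identifying information lies in the initial period of follow-up that washout rules discard.
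\end{abstract}

\newpage
\section{Introduction}

Electronic health records (EHRs) follow far more patients than most cohort studies can enroll, which makes them attractive for predicting the risk of chronic disease. The outcome they supply, however, is usually the age at the first diagnostic code. A code may come long after onset \citep{jeong2026}, or be given to a patient without the disease. A covariate associated with earlier coding may therefore indicate earlier disease, quicker detection or more false codes.

The outcome is also doubly censored. Some patients enter the health system with the disease, and others leave before developing it. For correctly measured outcomes, estimation of the survival function is treated by \citet{turnbull1974} and \citet{gu1993}, and transformation models by \citet{cai2004}. For error-prone outcomes, \citet{wang2023} and \citet{zhou2026} developed semi-supervised learning (SSL) estimators of the survival function and the risk effects, respectively. These combine $n$ chart-reviewed records with $N$ unlabeled ones. They need no correct model for the surrogate, but their rate remains $n^{-1/2}$. In the diabetes study of \citet{zhou2026}, the rate is thus set by 1,613 charts out of 115,236. When the timing error is independent of the covariates, rank methods recover the direction of the coefficient vector from surrogates \citep{abrevaya1999,chan2021}, and \citet{chan2021} use labels to obtain its length and the baseline risk. Other corrections rely on outside information about the error distribution \citep{oh2018}, or describe errors by a sensitivity and a specificity at examination times \citep{mckeown2010,deng2026}. We know of no result that recovers the onset distribution from first-code times alone when delays and false codes have unspecified, covariate-dependent laws.

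This paper gives such a result. It rests on the fact that a health system cannot code a disease before the patient arrives. For a left-censored patient the delay therefore starts at a known time, the age at entry. Let $F$ be the onset distribution, and let $G_0$ and $G_1$ be the delay distributions of prevalent and incident cases. If $H(t,l)$ is the probability of a true code by age $t$ after entry at age $l$, then in the smooth case
\begin{equation}\label{ranktwo}
-\frac{\partial H(t,l)}{\partial l}=F(l)\,G_0'(u)-F'(l)\{G_0(u)-G_1(u)\},\qquad u=t-l .
\end{equation}
The convolution of onset and delay has become a sum of two products, each of a function of age and a function of time since entry. We prove that these factors can be separated, also in the presence of false codes. This leads to root-$N$ inference for the risk effects with $n=0$, and to optimal rates for absolute risk. In ordinary deconvolution the rates deteriorate as the error density gets smoother, even if it is known \citep{fan1991}. Here they do not.

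Several ingredients have precedents. The excess of first diagnoses just after registration was documented by \citet{lewis2005}. Waiting-time methods use a similar excess to separate prevalence from incidence \citep{hallas1997,stovring2005}, and screening models use prevalent cases to learn about the preclinical period \citep{zelen1969,day1984}. For equal delays, our moment equation is related to the fact that the derivative of a censored mean is a probability \citep{lewbel2002}. For unequal delays, we adapt the cross-relation device of blind channel identification \citep{xu1995}. We control smoothing bias with the twicing kernels of \citet{newey2004}.

Section 2 describes the recording model and the estimators. Section 3 states the results on identification, asymptotic normality and optimal rates. Section 4 gives three examples that mark the limits of these results, and Section 5 discusses the assumptions. The remaining proofs are in the Appendix.

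\section{Model and Estimation}

\subsection{Notation}

Let $T$ be the age at onset, $Z$ a $p$-dimensional covariate vector, and $L<U$ the ages at entry and at the end of follow-up. As in \citet{zhou2026}, the risk model is the linear transformation model
\begin{equation}\label{model}
F(t\mid z)=P(T\le t\mid Z=z)=F_\varepsilon\{h(t)+\beta\trans z\},
\end{equation}
where $F_\varepsilon$ is a known strictly increasing distribution function and $h$ is an unknown increasing function.

A prevalent case is coded $D_0\ge0$ time units after entry, and an incident case $D_1\ge0$ units after onset. A patient who enters at age $l$ thus receives a first true code at age
\[
C(l)=\begin{cases} l+D_0, & T<l,\\ T+D_1, & T\ge l.\end{cases}
\]
Write $G_0(\cdot\mid z)$ and $G_1(\cdot\mid z)$ for the distribution functions of the delays. They may have atoms, so coding at the first visit is allowed. False codes follow a Poisson process in age with an unknown continuous cumulative intensity $A(t\mid z)$. The surrogate $T^*$ is the earlier of $C(L)$ and the first false code after $L$. We observe $N$ independent copies of
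\[
O=(X^*,\delta^*,L,U,Z),\qquad X^*=\min(T^*,U),
\]
where $\delta^*=3$ if $T^*=L$, $\delta^*=2$ if $T^*>U$, and $\delta^*=1$ otherwise. Nothing in $O$ shows whether a code is true, or whether a case is prevalent or incident. We assume the following.
\begin{enumerate}[label={(A\arabic*)}]
\item Given $Z$, the pair $(L,U)$, the triple $(T,D_0,D_1)$ and the false-code process are mutually independent.
\item The delays are at most $d$, for a known constant $d>0$.
\item There is an interval $J=(l_0,l_1)$ such that, with $J^+=[l_0,l_1+d]$ and $\tau=l_1+2d$, the measure $P(L\in\mathrm{d}l,\,U\ge\tau\mid Z=z)$ has a positive density on $J^+$, and $F(\tau\mid z)<1$.
\end{enumerate}
Any upper bound on the delays can serve as $d$, and $J$ may be short. We also impose one of two alternative assumptions.
\begin{enumerate}
\item[(A4)] The pair $(D_0,D_1)$ is independent of $T$ given $Z$.
\item[(A4$'$)] $\E(D_0\mid T,Z)=\E(D_1\mid T,Z)$.
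\end{enumerate}
The first leaves $G_0$ and $G_1$ unrelated. The second allows the delays to depend on the onset age, and holds for example when $D_0=D_1$. Unlike \citet{zhou2026}, we do not take $T^*$ to be independent of $L$. Our method uses the dependence between them.

\subsection{Moment equations based on unlabeled data}\label{moments}

For estimation, let $S=S(Z)$ define finitely many strata, such as sex by race by site. Suppose that the law of $(L,U)$ and the function $A$ depend on $Z$ only through $S$, and that under (A4) so do $G_0$ and $G_1$. The risk itself may depend on continuous covariates. Fix a stratum $s$, let $V=(1,Z\trans)\trans$, and define
\[
M_s(l)=\E\{VI(S=s,T\le l)\},\qquad H(t,l)=\E\{VI(S=s,C(l)\le t)\}.
\]
Let $\nu=\E\{VI(S=s)\}$, with first coordinate $\nu_1$. Let $p_0$ be the density of $P(S=s,U\ge\tau,L\in\mathrm{d}l)$, and put
\begin{align*}
p_1(l)&=p_0(l)P(T^*>\tau\mid S=s,L=l),\\
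p_2(t,l)&=p_0(l)\E\{VI(T^*\le t)\mid S=s,L=l\}.
\end{align*}
By (A1), these functions are determined for $t,l\in J^+$ by the records with $U\ge\tau$.

We first remove the false codes. For $l\in J^+$, assumption (A2) implies that $C(l)>\tau$ if and only if $T+D_1>\tau$. Hence
\begin{equation}\label{r}
r(l):=p_1(l)/p_0(l)=e^{A(l)-A(\tau)}P(T+D_1>\tau\mid S=s)>0 .
\end{equation}
The probability of no false code in $(l,t]$ is therefore $r(l)/r(t)$. Dividing by this probability gives, for $l\in J$ and $t\in J^+$,
\begin{equation}\label{H}
H(t,l)=\nu_1\frac{r(t)\,p_2(t,l)}{p_1(l)}-\nu\left\{\frac{r(t)}{r(l)}-1\right\}I(t\ge l).
\end{equation}

Next we write (\ref{ranktwo}) in a form that needs no smoothness. Let $\mathcal T$ be the set of functions on $\mathbb R$ that vanish outside $J$ and have a Lipschitz derivative, and write $\ip{\varphi}{M}=\int\varphi M$. For $\varphi\in\mathcal T$ and $k\in C^2(\mathbb R)$, define
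\begin{equation}\label{B}
B(\varphi,k)=\int_J\int_{J^+}H(t,l)\,\omega(t,l)\dd t\dd l,\qquad
\omega(t,l)=\frac{\partial}{\partial l}\{\varphi(l)k(t-l)\}.
\end{equation}
Lemma 1 in Appendix A shows that $B(\varphi,1)=\ip{\varphi}{M_s}$ under (A4$'$), and that under (A4)
\begin{equation}\label{key}
B(\varphi,k)=\alpha(k)\ip{\varphi}{M_s}+\gamma(k)\ip{\varphi'}{M_s},
\end{equation}
where $\alpha(k)=\int k\dd G_0$ and $\gamma(k)=\int k(u)\{G_0(u)-G_1(u)\}\dd u$.

\subsection{Estimation with equal mean delays}

Divide each of $J$ and $J^+\setminus J$ into $m=\lceil N^{1/3}\rceil$ bins of equal length. Let $\pi(l,l')$ be the reciprocal of the bin length if $l$ and $l'$ lie in the same bin, and zero otherwise. With $Y_i=I(S_i=s,U_i\ge\tau)$, form the histograms
\[
\big(\hat p_0(l),\ \hat p_1(l),\ \hat p_2(t,l)\big)=\frac1N\sum_{i=1}^NY_i\,\pi(l,L_i)\,\big(1,\ I(T_i^*>\tau),\ V_iI(T_i^*\le t)\big).
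\]
Substituting these and the sample mean $\hat\nu$ into (\ref{H}) and (\ref{B}) gives $\hat H$ and $\hat B$. Estimators are defined arbitrarily when a denominator vanishes. Under (A4$'$), we estimate $\ip{\chi}{M_s}$, for $\chi\in\mathcal T$, by
\begin{equation}\label{est1}
\hat\Lambda_s(\chi)=\hat B(\chi,1).
\end{equation}

\subsection{Estimation with two unknown delay distributions}

Under (A4), fix $k$ and write $\alpha=\alpha(k)$, $\gamma=\gamma(k)$ and $c=\gamma(1)$. Thus $c$ is the difference between the mean delays. Let $B_1$ be the first coordinate of $B$. Substitution of (\ref{key}) shows that, whenever $\varphi,\varphi'\in\mathcal T$,
\begin{equation}\label{cross}
\alpha B_1(\varphi,1)+\gamma B_1(\varphi',1)-cB_1(\varphi',k)=B_1(\varphi,k).
\end{equation}
The onset distribution has been eliminated. Three choices of $\varphi$ give a linear system for $(\alpha,\gamma,c)$, whose determinant we denote by $\Delta$. Replacing $B$ by $\hat B$ gives $\hat\Delta$ and the solution $(\hat\alpha,\hat\gamma,\hat c)$.

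When $\Delta\ne0$ we have $\gamma\ne c\alpha$; see (\ref{det}) below. Equation (\ref{key}) can then be inverted:
\[
\ip{\varphi}{M_s}=\frac{\gamma B(\varphi,1)-cB(\varphi,k)}{\gamma-c\alpha},\qquad
\ip{\varphi'}{M_s}=\frac{B(\varphi,k)-\alpha B(\varphi,1)}{\gamma-c\alpha}.
\]
The second formula saves one derivative. To use it, fix a smooth probability density $w$ with compact support in $J$. Write $\chi=\bar\chi w+\Phi_\chi'$, where $\bar\chi=\int\chi$ and $\Phi_\chi(l)=\int_{l_0}^l(\chi-\bar\chi w)$. The second estimator of $\ip{\chi}{M_s}$ is
\begin{equation}\label{est2}
\hat\Lambda_s(\chi)=\frac{\hat\gamma\hat B(\bar\chi w,1)-\hat c\hat B(\bar\chi w,k)+\hat B(\Phi_\chi,k)-\hat\alpha\hat B(\Phi_\chi,1)}{\hat\gamma-\hat c\hat\alpha}.
\end{equation}

\subsection{Combined estimator}\label{combined}

Under (A4$'$) we use (\ref{est1}) in every stratum. Under (A4) the data make the choice. For $j\ge1$, let $\varphi_j(l)=(l-l_0)^{j+2}(l_1-l)^3I(l\in J)$. A quadruple $(j_0,j_1,j_2,j_3)$ of positive integers specifies $k(u)=u^{j_0}$ and the functions $\varphi_{j_1},\varphi_{j_2},\varphi_{j_3}$ in (\ref{cross}). Order the quadruples by their largest entry, and then lexicographically. In each stratum, use (\ref{est2}) with the first quadruple that has all entries at most $\log\log N$ and $|\hat\Delta|>N^{-1/4}$. If there is none, use (\ref{est1}).

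Let $\kappa$ be a smooth symmetric density with compact support. Put $K=2\kappa-\kappa*\kappa$ and $K_b=b^{-1}K(\cdot/b)$, and define
\[
\hat M_s(l)=\hat\Lambda_s\{K_b(\cdot-l)\},
\]
with $b=N^{-1/7}$ for (\ref{est1}) and $b=N^{-1/5}$ for (\ref{est2}).

Let $\theta(l)=(h(l),\beta\trans)\trans$ and $\mu(\theta)=\E\{VF_\varepsilon(\theta\trans V)\}$. Model (\ref{model}) gives $\sum_sM_s(l)=\mu\{\theta(l)\}$. Let $\hat\mu$ be the sample version of $\mu$, and let $\hat\theta(l)$ be a measurable minimizer of $|\hat\mu(\theta)-\sum_s\hat M_s(l)|$ over a compact convex set $\Theta$. The estimator of the risk effects is
\[
\hat\beta=\int w(l)\,[\hat\theta(l)]_\beta\dd l,
\]
where $[\cdot]_\beta$ extracts the last $p$ rows.

For absolute risk, let $\mathcal S$ be the set of strata that use (\ref{est2}), or the set of all strata if none does. Let $\hat h(t)$ minimize
\begin{equation}\label{hhat}
\Big|\frac1N\sum_{i=1}^NI(S_i\in\mathcal S)F_\varepsilon(x+\hat\beta\trans Z_i)-\sum_{s\in\mathcal S}\hat M_{s,1}(t)\Big|
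\end{equation}
over the first coordinates $x$ of points of $\Theta$. Set $\hat F(t\mid z)=F_\varepsilon\{\hat h(t)+\hat\beta\trans z\}$.

\section{Identification and asymptotic properties}

Call a distribution function $F$ \emph{exceptional} on $J$ if it satisfies $a_0F+a_1F'+a_2F''=0$ there, in the sense of distributions, for constants that are not all zero. Equivalently, on $J$ it has the form $c_1e^{\lambda_1t}+c_2e^{\lambda_2t}$, possibly with complex conjugate terms, or $(c_1+c_2t)e^{\lambda t}$. If a proper, strictly increasing, real-analytic distribution function on $(0,\infty)$ is exceptional, it has this form everywhere. Since it tends to one, it must be $1-c_1e^{-\lambda t}$. The Gompertz, log-logistic, log-normal and non-exponential Weibull laws are therefore not exceptional on any interval.

The first theorem is conditional on $Z=z$. It uses neither strata nor model (\ref{model}), and it allows $T=\infty$. In each part, identification is among all laws satisfying the stated assumptions, including those with exceptional onset distributions.

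\begin{theorem}\label{Thm1}
Suppose that (A1) and (A3) hold.
\begin{enumerate}[label={(\roman*)}]
\item Under (A2) and (A4), if $F$ is not exceptional on $J$, then the law of $O$ determines $F$ on $J$, both delay distributions, and the increments of $A$ on $J^+$.
\item Under (A2) and (A4$'$), the law of $O$ determines $F$ on $J$ and the increments of $A$ on $J^+$, with no exceptions.
\item Let the delays take any values in $[0,\infty]$. Suppose that (A4) holds, that $A$ is known, that $G_0\ge G_1$ on $[0,d)$, and that $G_0(d-)>0$. If $F$ is not exceptional on $J$, then it is determined on $J$ up to a constant factor.
\end{enumerate}
\end{theorem}

Part (iii) allows unbounded delays and cases that are never coded, provided prevalent cases are coded at least as fast as incident ones. Missed cases can also be combined with an unknown $A$. Suppose that, independently of everything else, each case is codable with an unknown probability. Setting $T=\infty$ for the other cases, part (i) again identifies $F$ up to a factor.

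\bigskip
\noindent{\bf Corollary 1}~ Suppose that model (\ref{model}) holds and $Z$ has a nonsingular covariance matrix. If part (i), or part (ii), applies at almost every $z$, then $\beta$ and the restriction of $h$ to $J$ are identified. The same is true in the two settings with an unknown factor under three further conditions: the delay laws and coding probabilities depend only on $S$; $F_\varepsilon$ is real analytic; and in each stratum the support of $Z$ contains a segment on which $\beta\trans z$ is not constant.

\bigskip
For the asymptotic results we use the following conditions.
\begin{enumerate}[label={(C\arabic*)}]
\item The stratum structure of Section~\ref{moments} holds. In each stratum, $p_0$ and $A$ are Lipschitz on $J^+$, and $p_0$ is bounded away from zero there.
\item Model (\ref{model}) holds, and $Z$ is bounded with a nonsingular covariance matrix. The function $F_\varepsilon$ is three times continuously differentiable with $F_\varepsilon'>0$, and $h$ has a Lipschitz derivative on $J$. The closure of $\{\theta(l):l\in J\}$ lies in the interior of $\Theta$.
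\item Either (A4$'$) holds, or (A4) holds and $P(T\le\cdot\mid S=s)$ is not exceptional on $J$ in any stratum with $G_0\ne G_1$. The corresponding rule of Section~\ref{combined} is used.
\end{enumerate}
Let $\rho_N=N^{-2/5}$ in the second case of (C3) if $G_0\ne G_1$ in some stratum, and let $\rho_N=N^{-2/7}$ otherwise.

\begin{theorem}\label{Thm2}
Under (A1)--(A3) and (C1)--(C3), there is a function $\xi$ with mean zero and finite covariance matrix $\Sigma$ such that
\[
\sqrt N(\hat\beta-\beta)=\frac1{\sqrt N}\sum_{i=1}^N\xi(O_i)+o_p(1)\ \Rightarrow\ \mathcal N(0,\Sigma).
\]
Moreover, $\hat F(t\mid z)-F(t\mid z)=O_p(\rho_N)$ for every $t\in J$ and every $z$.

Suppose a valid choice between (\ref{est1}) and (\ref{est2}), including the quadruple, is fixed in advance in each stratum. Then the corresponding rates hold uniformly over laws that share the bounds in (A3), (C1) and (C2) and have $|\Delta|$ bounded away from zero wherever (\ref{est2}) is used.
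\end{theorem}

For comparison, let $\xi_{SL}$ be the influence function of a supervised estimator. The augmentation terms of \citet{zhou2026} have influence functions that depend only on $O$. The asymptotic covariance of their estimators is thus at least $n^{-1}\E\{\operatorname{Cov}(\xi_{SL}\mid O)\}$, whichever working models are used. In any direction where this bound is positive, the ratio of the asymptotic variance of $\hat\beta$ to theirs is $O(n/N)$.

\bigskip
\noindent{\bf Corollary 2}~ (i) Assume the conditions of Theorem~\ref{Thm2}, and compute $\hat\beta$ separately on a fixed number $R\ge2$ of equal parts of the cohort. If $a\trans\Sigma a>0$, the Student $t$ interval based on the $R$ values of $a\trans\hat\beta$ has asymptotically exact coverage for $a\trans\beta$.

(ii) Suppose that $n\to\infty$ labels are available, with $n=O(N)$, and that $\hat\beta_{SSL}$ is root-$n$ consistent. Let $\tilde\beta=\hat\beta$ if $|\hat\beta-\hat\beta_{SSL}|\le n^{-1/2}\log n$, and $\tilde\beta=\hat\beta_{SSL}$ otherwise. Then $\tilde\beta-\beta=O_p(n^{-1/2}\log n)$ whether or not the recording model holds. Under the conditions of Theorem~\ref{Thm2}, $P(\tilde\beta=\hat\beta)\to1$.

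\bigskip
The last theorem shows that the rates for absolute risk cannot be improved, even if $\beta$, $A$, $G_0$ and $G_1$ are known.

\begin{theorem}\label{Thm3}
Let $P$ satisfy the conditions of Theorem~\ref{Thm2} with (A4), and let $h'(t_0)>0$ at some $t_0\in J$. Suppose that $L$ and $U$ are bounded, that $L$ has a bounded density, and that $P(T>U\mid Z,U)$ is bounded away from zero. In each stratum, suppose that $A$ has a derivative bounded away from zero and infinity, that $G_0$ has a bounded density, and that $G_1$ has a density in $C^2(\mathbb R)$.

Then there are laws $P_N$ that differ from $P$ only in having $h_N$ in place of $h$, where $h_N\to h$ uniformly and the $h_N'$ are uniformly Lipschitz on $J$, with the following property. For each $z$ there is $c_0>0$ such that, for all large $N$ and every estimator $\check F$,
\[
\max_{Q\in\{P,P_N\}}Q\big\{|\check F-F_Q(t_0\mid z)|\ge c_0\rho_N\big\}\ge\tfrac14 .
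\]
\end{theorem}

The determinants under $P_N$ converge to those under $P$. Together with the uniform statement in Theorem~\ref{Thm2}, this shows that $N^{-2/5}$ and $N^{-2/7}$ are the minimax rates over the respective classes.

Theorem~\ref{Thm1} and Corollary 1 are proved in Appendix A, Theorem~\ref{Thm2} and Corollary 2 in Appendix B, and Theorem~\ref{Thm3} in Appendix C.

\section{Limits of Identification}

\noindent{\bf Example 1 (the exceptions are real).}
Take no covariates, and rescale time so that $d=1$. Suppose that all windows $[L,U]$ lie in a compact interval on which $F$ is exceptional, with $0<F<1$ and $F'>0$. We give delay laws for which $F$ is not identified. Write $F''=a_0F+a_1F'$, and for small $\epsilon\neq0$ put
\[
\tilde F=\lambda(F+\epsilon F'),\qquad \lambda=\frac{1+\epsilon a_1}{1+\epsilon a_1-\epsilon^2a_0}=1+O(\epsilon^2).
\]
On the interval, $\tilde F$ is increasing, takes values in $(0,1)$ and differs from $F$. Solving for $F$ and $F'$ gives $F=\tilde F+c_1\tilde F'$ and $F'=c_2\tilde F+c_3\tilde F'$, where $(c_1,c_2,c_3)\to(0,0,1)$ as $\epsilon\to0$.

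Take the delay densities $g_0(u)=6u(1-u)$ and $g_1(u)=1$ on $[0,1]$, so that $q=G_0-G_1=-u(1-u)(1-2u)$. Define
\[
\tilde g_0=g_0-c_2q,\qquad \tilde q=c_3q-c_1g_0,\qquad \tilde g_1=\tilde g_0-\tilde q'.
\]
We have $|q|\le g_0$, $\int q=0$, $\tilde q(0)=\tilde q(1)=0$, and $\tilde g_1\to1$ uniformly. Hence $\tilde g_0$ and $\tilde g_1$ are densities for small $\epsilon$, and $\tilde G_0-\tilde G_1=\tilde q$. By construction, $Fg_0-F'q=\tilde F\tilde g_0-\tilde F'\tilde q$. Now
\begin{equation}\label{conv}
H(t,l)=F(l)G_0(t-l)+\int_l^tG_1(t-y)\dd F(y),
\end{equation}
and differentiating gives (\ref{ranktwo}). Both models have $H(t,t)=0$ and the same $\partial H/\partial l$. They therefore have the same $H$, and with a common $A$ the same law of $O$.

\bigskip
\noindent{\bf Example 2 (washout removes the information).}
Suppose that the times of codes within $d$ of entry are ignored. For $t\ge l+d$,
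\[
P(T^*>t\mid L=l,Z)=e^{A(l\mid Z)-A(t\mid Z)}P(T+D_1>t\mid Z).
\]
Let $Z\in\{0,1\}$, and let $h(t)=t-t_0$ on an interval containing every $[L-d,U]$. For $|\beta|\le d/2$, take $D_1=d/2+\beta Z$. Then $P(T+D_1\le t\mid Z)=F_\varepsilon(t-t_0-d/2)$ for every such $\beta$. The retained data do not identify even the sign of $\beta$.

\bigskip
\noindent{\bf Example 3 (memoryless delays).}
Let $T_0$ have a Lipschitz density that is positive at $t_0$, and a distribution function that is not exceptional. Let $W$ and $W'$ be exponential with mean $\sigma$, with all three variables independent. Compare the two models
\[
(T,D_0,D_1)=(T_0,W,W)\qquad\text{and}\qquad (T,D_0,D_1)=(T_0+W,W',0).
\]
By lack of memory, $C(l)$ has the law of $\max(T_0,l)+W$ in both. Thus the bound on the delays in Theorem~\ref{Thm1}(i) and the ordering in part (iii) cannot both be dropped.

Now truncate the delays at $d$, and take $\sigma=d/(2\log N)$. Both models satisfy (A2) and (A4). The total variation distance between the two samples is at most $2Ne^{-d/\sigma}=2/N$, while the two values of $F(t_0)$ differ by an amount of order $\sigma$. Uniformly over all delay laws, no estimator of absolute risk converges faster than $1/\log N$. A restriction such as that in the last part of Theorem~\ref{Thm2} is therefore necessary for uniformity.

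\section{Discussion}

\citet{zhou2026} use surrogates to reduce the number of charts that must be reviewed. We have shown that, under a nonparametric model of how codes are recorded, this number can be zero and the risk effects can be estimated at the rate of the whole cohort. Comparing patients who entered at different ages separates onset from recording. Differences that persist long after entry reveal the false codes, and differences soon after entry reveal prevalence and delay.

The price is a set of assumptions that SSL methods do not need. The age at entry must vary given $Z$, so it cannot itself be a covariate, and it must be unrelated to onset given $Z$. False codes must be driven by age and covariates. A burst of rule-out codes at intake would violate the model, as would an unobserved condition that mimics the disease. A small labeled set remains useful as a check, and Corollary 2(ii) limits the damage when the model fails.

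Our results are asymptotic, and we have not studied the estimators numerically. We do not claim that $\hat\beta$ is efficient. Its variance can be large when $\Delta$ is small, as happens for nearly equal delay laws or a nearly exceptional onset distribution. The normal limit for the data-driven rule is pointwise and should be used with care in those situations. Efficient weighting of the equations (\ref{cross}), and estimation when some cases are never coded, remain open.

\newpage
\section*{Appendix}
\subsection*{Appendix A}

Under (A2), call every $k\in C^2(\mathbb R)$ \emph{admissible}. In the setting of Theorem~\ref{Thm1}(iii), call $k$ admissible only if it also vanishes on $[d,\infty]$.

\bigskip
\noindent{\bf Lemma 1.} \emph{For $\varphi\in\mathcal T$, admissible $k$ and every value of $(T,D_0,D_1)$,}
\begin{equation}\label{path}
\int_J\int_{J^+}I\{C(l)\le t\}\,\omega(t,l)\dd t\dd l=k(D_0)\int_T^\infty\varphi(l)\dd l-\varphi(T)\int_{D_0}^{D_1}k(u)\dd u .
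\end{equation}
\emph{Consequently (\ref{key}) holds under (A4), and $B(\varphi,1)=\ip{\varphi}{M_s}$ under (A2) and (A4$'$).}

\medskip
\noindent{\bf Proof.} If $k$ vanishes on $[d,\infty]$, truncating the delays at $d$ changes neither side. We may thus assume $D_0,D_1\le d$. Both sides vanish if $T=\infty$, so let $T$ be finite. Put $t_1=l_1+d$ and
\[
\Gamma(l,x)=\varphi(l)\int_{\min(x,t_1)}^{t_1}k(t-l)\dd t .
\]
The inner integral in (\ref{path}) is the partial derivative $\partial_l\Gamma(l,x)$ at $x=C(l)$. For $l\le T$, the value $C(l)=T+D_1$ does not depend on $l$, so this range contributes $\Gamma(T,T+D_1)$. For $l>T$ in $J$, we have $C(l)=l+D_0<t_1$ and
\[
\frac{\mathrm d}{\mathrm dl}\Gamma(l,l+D_0)=(\partial_l\Gamma)(l,l+D_0)-\varphi(l)k(D_0).
\]
This range contributes $-\Gamma(T,T+D_0)+k(D_0)\int_T^\infty\varphi$. Finally,
\[
\Gamma(T,T+D_1)-\Gamma(T,T+D_0)=-\varphi(T)\int_{D_0}^{D_1}k,
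\]
because either $\varphi(T)=0$ or $T+d\le t_1$. This proves (\ref{path}).

For the remaining claims, multiply (\ref{path}) by $VI(S=s)$ and take expectations, first given $(T,Z)$. Use $\int_T^\infty\varphi=\int\varphi(l)I(T\le l)\dd l$ and $-\varphi(T)=\int\varphi'(l)I(T\le l)\dd l$. \eop

\bigskip
\noindent{\bf Lemma 2.} \emph{Under the assumptions on the delays in Theorem~\ref{Thm1}(i) or (iii), the functional $\alpha$ is not a multiple of $\gamma$. Hence some admissible $k$ has $\alpha(k)=1$ and $\gamma(k)=0$.}

\medskip
\noindent{\bf Proof.} Suppose that $\alpha=\lambda\gamma$. In case (i), take $k(u)=e^{-\lambda u}$. Then
\[
\lambda\gamma(k)=\E e^{-\lambda D_0}-\E e^{-\lambda D_1}<\E e^{-\lambda D_0}=\alpha(k),
\]
a contradiction. In case (iii), the measures $\mathrm dG_0$ and $\lambda(G_0-G_1)\dd u$ agree on $(-\infty,d)$. Since $0\le G_0-G_1\le G_0$, we get $G_0(u)\le|\lambda|\int_0^uG_0$ for $0\le u<d$. Gronwall's inequality gives $G_0(d-)=0$, again a contradiction.

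A linear functional that vanishes on the kernel of $\gamma$ is a multiple of $\gamma$. This gives the last claim. \eop

\bigskip
\noindent{\bf Proof of Theorem~\ref{Thm1}.}
Condition on $Z=z$, and apply Section~\ref{moments} with one stratum and $V=1$, so that $M_s=F$. Under (A2), equation (\ref{r}) determines the continuous function $A$ on $J^+$ up to an additive constant. In part (iii), $A$ is known. Since $P(T^*>t\mid L=l)=e^{A(l)-A(t)}\{1-H(t,l)\}$ for $t\ge l$, the law of $O$ determines $H$ almost everywhere on $J^+\times J$. It therefore determines $B$. Part (ii) follows from $B(\varphi,1)=\ip{\varphi}{F}$ and the right continuity of $F$.

For parts (i) and (iii), define the polynomial $P_k(x)=\alpha(k)-\gamma(k)x$. Let tildes mark a second model with the same law of $O$, and let $\partial$ denote differentiation of distributions on $J$. By (\ref{key}),
\begin{equation}\label{same}
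P_k(\partial)F=\tilde P_k(\partial)\tilde F\qquad\text{for all admissible }k .
\end{equation}
Lemma 2 gives $k_1$ and $k_2$ with $P_{k_1}=1$ and $\tilde P_{k_2}=1$. Thus $F=\tilde P_{k_1}(\partial)\tilde F$ and $\tilde F=P_{k_2}(\partial)F$, so that
\[
(\tilde P_{k_1}P_{k_2}-1)(\partial)F=0 .
\]
This polynomial has degree at most two. As $F$ is not exceptional, the polynomial is zero. Hence $P_{k_2}$ is a nonzero constant $\lambda$, and $\tilde F=\lambda F$ on $J$. This proves (iii).

Substituting $\tilde F=\lambda F$ into (\ref{same}), and using again that $F$ is not exceptional, gives
\begin{equation}\label{factor}
P_k=\lambda\tilde P_k\qquad\text{for all admissible }k.
\end{equation}
In part (i), $k=1$ is admissible and $\alpha(1)=\tilde\alpha(1)=1$, so $\lambda=1$. Then $\alpha=\tilde\alpha$ gives $G_0=\tilde G_0$, and $\gamma=\tilde\gamma$ gives $G_1=\tilde G_1$. \eop

\bigskip
\noindent{\bf Proof of Corollary 1.}
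If $F(l\mid z)$ is identified for almost every $z$, then so is $h(l)+\beta\trans z$, and hence so is $(h(l),\beta)$. In the other two settings, a second model with the same observed law satisfies
\[
F_\varepsilon\{\tilde h(l)+\tilde\beta\trans z\}=\lambda_sF_\varepsilon\{h(l)+\beta\trans z\}
\]
on the support of $Z$ in stratum $s$. The factor depends only on $s$, either by (\ref{factor}) or because it is a ratio of coding probabilities. By analyticity, the equality extends from the given segment to the whole line through it. On that line both sides are nonconstant, with suprema $1$ and $\lambda_s$. Hence $\lambda_s=1$. \eop

\subsection*{Appendix B}

We assume the conditions of Theorem~\ref{Thm2}. The symbol $\lesssim$ hides constants that depend only on $J$, $d$, $w$, $\kappa$ and the bounds in (A3), (C1) and (C2). Let $\mathbb P_N$ be the empirical measure. For $\varphi\in\mathcal T$ we have $\|\varphi\|_\infty\lesssim\|\varphi'\|_2\lesssim\|\varphi''\|_1$. Since $B$ and $\hat B$ are linear in $k$, the next lemma extends to any $k\in C^2$ by scaling.

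\bigskip
\noindent{\bf Lemma 3.} \emph{There are events $\mathcal E_N$, with probability tending to one, such that the following holds. Let $\varphi\in\mathcal T$, and let $|k(u)|,|k'(u)|,|k''(u)|\le1$ for $|u|\le l_1-l_0+d$. Then}
\[
\hat B(\varphi,k)-B(\varphi,k)=(\mathbb P_N-P)\zeta_N(\varphi,k)+R_N(\varphi,k),
\]
\emph{where $\zeta_N$ is linear in $\varphi$ and}
\[
\E|\zeta_N(\varphi,k)|^2\lesssim\|\varphi'\|_2^2,\qquad \E\{|R_N(\varphi,k)|^2I(\mathcal E_N)\}\lesssim N^{-4/3}\|\varphi''\|_1^2 .
\]
\emph{For fixed $(\varphi,k)$, the function $\zeta_N(\varphi,k)$ converges in $L_2(P)$ to a limit $\zeta(\varphi,k)$.}

\medskip
\noindent{\bf Proof.} \emph{Step 1: the histograms.} Let $\Pi$ denote averaging over bins in the variable $l$, so that $\E\hat p_j=\Pi p_j$. By (C1) and (\ref{r}), the functions $p_0$ and $p_1$ are Lipschitz and bounded away from zero. For $l<l'$ in $J$,
\[
|C(l)-C(l')|\le l'-l+d\,I(l\le T<l'),
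\]
and $P(l\le T<l')\lesssim l'-l$ by (C2). Also
\[
p_2(t,l)=p_0(l)\,\E\big[V-Ve^{-\max\{A(t)-A(l),0\}}I\{C(l)>t\}\,\big|\,S=s\big].
\]
It follows that $l\mapsto p_2(\cdot,l)$ is Lipschitz from $J$ into $L_1(J^+)$. Therefore
\begin{equation}\label{bias}
|\Pi p_0-p_0|+|\Pi p_1-p_1|\lesssim\frac1m,\qquad \sup_{l\in J}\int_{J^+}|\Pi p_2-p_2|(t,l)\dd t\lesssim\frac1m .
\end{equation}
Each histogram value is an average of $N$ independent variables that are $O(m)$ and have second moment $O(m)$. Hence, at every point,
\begin{equation}\label{fourth}
\E|\hat p_j-\Pi p_j|^4\lesssim(m/N)^2+(m/N)^3\lesssim m^{-4},\qquad j=0,1,2 .
\end{equation}
Likewise $\E|\hat\nu-\nu|^4\lesssim m^{-4}$. Let $\mathcal E_N$ be the event that $\sup|\hat p_j-p_j|\le\frac12\inf p_1$ for $j=0,1$ in every stratum. Markov's inequality and a union bound over the bins give $P(\mathcal E_N)\to1$.

\emph{Step 2: the nonlinear remainder.} Put $x=x(t,l)=(p_0(l),p_1(l),p_0(t),p_1(t),\nu)$. Formula (\ref{H}) reads $H=f_1(x)p_2+f_2(x)I(t\ge l)$, where $f_1$ and $f_2$ are smooth wherever the first four coordinates are positive. On $\mathcal E_N$, the difference between $\hat H-H$ and its first-order expansion in $(x,p_2)$ is at most a constant times
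\[
|\hat x-x|^2+|\hat x-x|\,|\hat p_2-p_2| .
\]
By (\ref{bias}) and (\ref{fourth}), the $L_2(P)$ norm of this quantity is $\lesssim m^{-2}+m^{-1}|\Pi p_2-p_2|(t,l)$. Integrate against $|\omega(t,l)|\le|\varphi'(l)|+|\varphi(l)|$. By Minkowski's inequality and (\ref{bias}), the contribution to $R_N$ has $L_2(P)$ norm $\lesssim m^{-2}\|\varphi''\|_1$ on $\mathcal E_N$.

\emph{Step 3: the linear part.} After integration against $\omega$, the first-order expansion becomes
\begin{equation}\label{linear}
\sum_{j=0}^1\int_{J^+}v_j\,(\hat p_j-p_j)+\int_J\int_{J^+}v_2\,(\hat p_2-p_2)\dd t\dd l+v_3(\hat\nu-\nu).
\end{equation}
Here $v_2=\omega f_1(x)$, $v_3=\iint\omega\,\partial H/\partial\nu$ and, for $j=0,1$,
\[
v_j(y)=\int_{J^+}\omega(t,y)H_j^{(1)}(t,y)\dd t+\int_J\omega(y,l)H_j^{(2)}(y,l)\dd l,
\]
where $H_j^{(1)}$ and $H_j^{(2)}$ are the partial derivatives of (\ref{H}) with respect to $p_j(l)$ and $p_j(t)$. The first integral is zero for $y\notin J$.

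Each of these derivatives equals $p_2(t,l)$ times a Lipschitz function plus $I(t\ge l)$ times a Lipschitz function. It is therefore bounded, has uniformly bounded variation in $t$, and is Lipschitz as a map from $l\in J$ into $L_1(J^+)$. Consequently, the first integral defining $v_j$ is a combination of $\varphi'(y)$ and $\varphi(y)$ with Lipschitz coefficients. The second has supremum and total variation $\lesssim\|\varphi'\|_1$. Thus $\|v_j\|_2\lesssim\|\varphi'\|_2$, and $v_j$ has total variation $\lesssim\|\varphi''\|_1$, which gives
\[
\|v_j-\Pi v_j\|_1\lesssim m^{-1}\|\varphi''\|_1,\qquad j=0,1 .
\]
Similarly, $\sup_t|v_2(t,l)|\lesssim(|\varphi|+|\varphi'|)(l)$ and $|\partial_lv_2(t,l)|\lesssim(|\varphi|+|\varphi'|+|\varphi''|)(l)$. Hence $\int_J\sup_t|v_2-\Pi v_2|\dd l\lesssim m^{-1}\|\varphi''\|_1$.

Since $\Pi$ is an orthogonal projection, $\int v(\Pi p-p)=-\int(v-\Pi v)(p-\Pi p)$. By (\ref{bias}), the mean of (\ref{linear}) is therefore $\lesssim m^{-2}\|\varphi''\|_1$, and we add it to $R_N$. The centered part of (\ref{linear}) is $(\mathbb P_N-P)\zeta_N$, with
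\begin{align*}
\zeta_N={}&Y\,I(L\in J^+)\Big[\Pi v_0(L)+\Pi v_1(L)I(T^*>\tau)+V\!\int_{J^+}\Pi v_2(t,L)I(T^*\le t)\dd t\Big]\\
&+v_3VI(S=s).
\end{align*}
The density $p_0$ is bounded, and $\Pi$ is a contraction of $L_2$ that converges strongly to the identity. This gives the bound on $\zeta_N$ and its convergence. The limit $\zeta$ is the same expression without $\Pi$. \eop

\bigskip
\noindent{\bf Lemma 4.} \emph{In the second case of (C3), the following holds with probability tending to one. The rule of Section~\ref{combined} selects (\ref{est1}) in each stratum with $G_0=G_1$. In each other stratum it selects (\ref{est2}), with a nonrandom quadruple for which $\Delta\ne0$.}

\medskip
\noindent{\bf Proof.} Let $\Xi$ be the $3\times3$ matrix with rows $(\ip{\varphi}{M_{s,1}},\ip{\varphi'}{M_{s,1}},\ip{\varphi''}{M_{s,1}})$, for the three chosen functions $\varphi$. By (\ref{key}),
\begin{equation}\label{det}
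\Delta=\det\left\{\Xi\begin{pmatrix}1&0&0\\ c&1&-\alpha\\ 0&c&-\gamma\end{pmatrix}\right\}=(c\alpha-\gamma)\det\Xi .
\end{equation}
If $G_0=G_1$, then $\gamma=c=0$, so every quadruple has $\Delta=0$.

Suppose that $G_0\ne G_1$. If $\gamma(k)=c\alpha(k)$ held for all monomials, it would hold for all continuous $k$ by the Weierstrass theorem. Lemma 2 would then force $c=0$, so that $\gamma=0$ and $G_0=G_1$. Hence $\gamma(k)\ne c\alpha(k)$ for some monomial, which cannot be the constant one.

Next suppose that the rows generated by $\varphi_1,\varphi_2,\dots$ do not span $\mathbb R^3$. Integrating by parts, some nontrivial linear combination of the bounded functions $M_{s,1},M_{s,1}',M_{s,1}''$ is orthogonal to $(l-l_0)^3(l_1-l)^3$ times every polynomial. This combination vanishes almost everywhere on $J$, contrary to (C3). Some quadruple therefore has $\Delta\ne0$.

At most $(\log\log N)^4$ quadruples are examined. For these, the functions $\varphi_j$ and $u^{j_0}$ and their first three derivatives are bounded on the relevant intervals by a fixed power of $\log N$. Lemma 3 and a union bound give $\max|\hat\Delta-\Delta|=o_p(N^{-1/4})$. With probability tending to one, the rule thus selects the first quadruple with $\Delta\ne0$ if there is one, and (\ref{est1}) otherwise. \eop

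\bigskip
\noindent{\bf Proof of Theorem~\ref{Thm2}.}
By Lemma 4 we may treat the choice in each stratum as fixed. The choice is valid, because (A4) with $G_0=G_1$ implies (A4$'$) in that stratum. Both estimators have the form $\hat\Lambda_s(\chi)=\sum_j\hat a_j\hat B(\varphi_{\chi,j},k_j)$, with at most four terms, and $\ip{\chi}{M_s}=\sum_ja_jB(\varphi_{\chi,j},k_j)$. Hence
\begin{equation}\label{split}
\hat\Lambda_s(\chi)-\ip{\chi}{M_s}=\sum_j\hat a_j\,(\hat B-B)(\varphi_{\chi,j},k_j)+\sum_j(\hat a_j-a_j)B(\varphi_{\chi,j},k_j).
\end{equation}
For (\ref{est1}) there is one term, with $\hat a_1=a_1=1$ and $\varphi_{\chi,1}=\chi$. For (\ref{est2}), the coefficients $\hat a_j$ do not depend on $\chi$. They are smooth functions of finitely many values of $\hat B_1$, so they are root-$N$ asymptotically linear by Lemma 3 and the delta method. In this case $\varphi_{\chi,j}$ is $\bar\chi w$ or $\Phi_\chi$, and
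\begin{equation}\label{norms}
\|\varphi_{\chi,j}'\|_2\lesssim\|\chi\|_2,\qquad \|\varphi_{\chi,j}''\|_1\lesssim\|\chi'\|_1,\qquad |B(\varphi_{\chi,j},k_j)|\lesssim\|\chi\|_1 .
\end{equation}
From here on, constants may also depend on the quadruple and on a lower bound for $|\Delta|$.

\emph{Step 1: the rate of $\hat M_s$.} Take $\chi=K_b(\cdot-l)$, with $l$ in a compact subset of $J$. Since $K$ is symmetric and $M_s'$ is Lipschitz, $\ip{\chi}{M_s}-M_s(l)=O(b^2)$. The second sum in (\ref{split}) is $O_p(N^{-1/2})$, uniformly in $l$. By Lemma 3 and (\ref{norms}), each factor $\hat B-B$ in the first sum has second moment on $\mathcal E_N$ of order at most
\[
N^{-1}b^{-3}+N^{-4/3}b^{-4}\quad\text{for (\ref{est1})},\qquad N^{-1}b^{-1}+N^{-4/3}b^{-2}\quad\text{for (\ref{est2})}.
\]
With the stated bandwidths, each bound is $O(b^4)$. Hence, for fixed $t\in J$,
\begin{equation}\label{rate}
|\hat M_s(t)-M_s(t)|=O_p(b^2),\qquad \int w\,|\hat M_s-M_s|^2=O_p(b^4)=o_p(N^{-1/2}).
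\end{equation}

\emph{Step 2: smooth averages of $\hat M_s$.} Fix $\chi\in\mathcal T$ with compact support in $J$, and put $\chi_N=K_b*\chi$. By linearity, $\int\chi\hat M_s=\hat\Lambda_s(\chi_N)$. With $\kappa_b=b^{-1}\kappa(\cdot/b)$, the definition of $K$ and the symmetry of $\kappa$ give
\[
\ip{\chi-\chi_N}{M_s}=\ip{\chi-\kappa_b*\chi}{M_s-\kappa_b*M_s}=O(b^4)=o(N^{-1/2}).
\]
Moreover, $\|\chi_N''\|_1$ is bounded and $\|\chi_N'-\chi'\|_2\to0$. By Lemma 3, the remainders $R_N(\varphi_{\chi_N,j},k_j)$ are $o_p(N^{-1/2})$, and $\zeta_N(\varphi_{\chi_N,j},k_j)\to\zeta(\varphi_{\chi,j},k_j)$ in $L_2(P)$. Let $\eta_j$ be the influence function of $\hat a_j$. Then (\ref{split}) yields
\begin{equation}\label{smooth}
\int\chi\,(\hat M_s-M_s)=(\mathbb P_N-P)\sum_j\big\{a_j\zeta(\varphi_{\chi,j},k_j)+\eta_jB(\varphi_{\chi,j},k_j)\big\}+o_p(N^{-1/2}).
\end{equation}

\emph{Step 3: the risk effects.} Put $e(l)=\sum_s\hat M_s(l)-\hat\mu\{\theta(l)\}$. By (\ref{rate}) and the bound $\E|\hat\mu(\theta)-\mu(\theta)|^2\lesssim N^{-1}$, we have $\int w|e|^2=o_p(N^{-1/2})$. By (C2), with probability tending to one the symmetric matrix $\nabla\hat\mu$ has eigenvalues bounded below by a positive constant throughout $\Theta$. The second derivatives of $\hat\mu$ are bounded there. Since $\Theta$ is convex,
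\[
|\hat\theta(l)-\theta(l)|\lesssim|\hat\mu\{\hat\theta(l)\}-\hat\mu\{\theta(l)\}|\le2|e(l)| .
\]
If $|e(l)|$ is below a fixed constant, $\hat\theta(l)$ is an interior point of $\Theta$. The first-order condition then gives $\hat\mu\{\hat\theta(l)\}=\sum_s\hat M_s(l)$, and a Taylor expansion gives
\[
\hat\theta(l)-\theta(l)=[\nabla\hat\mu\{\theta(l)\}]^{-1}e(l)+O(|e(l)|^2).
\]
If $|e(l)|$ exceeds that constant, the same relation holds because $|e(l)|\lesssim|e(l)|^2$.

The difference $(\nabla\hat\mu-\nabla\mu)\{\theta(\cdot)\}$ is $O_p(N^{-1/2})$ in $L_2(w)$. Let $\chi(l)=w(l)\big[[\nabla\mu\{\theta(l)\}]^{-1}\big]_\beta$. Integrating the last display and using the Cauchy--Schwarz inequality, we get $\hat\beta-\beta=\int\chi e+o_p(N^{-1/2})$. That is,
\[
\hat\beta-\beta=\sum_s\int\chi\,(\hat M_s-M_s)-(\mathbb P_N-P)\int\chi(l)\,VF_\varepsilon\{\theta(l)\trans V\}\dd l+o_p(N^{-1/2}).
\]
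By (C2), the entries of the matrix $\chi$ belong to $\mathcal T$ and have compact support in $J$. Applying (\ref{smooth}) to each entry gives the expansion of $\hat\beta$, with a square-integrable influence function. The central limit theorem gives the normal limit.

\emph{Step 4: absolute risk and uniformity.} With probability tending to one, the sample average in (\ref{hhat}) has derivative in $x$ bounded away from zero. At $x=h(t)$, the criterion is $O_p(\rho_N)$ by (\ref{rate}) and Step 3. Hence $\hat h(t)-h(t)=O_p(\rho_N)$, and the same rate holds for $\hat F(t\mid z)$.

For a fixed choice of estimators, every $O_p$ bound above follows from moment bounds whose constants depend only on the quantities listed. The rates are therefore uniform as claimed. \eop

\bigskip
\noindent{\bf Proof of Corollary 2.}
In (i), the $R$ centered and scaled estimators converge jointly to independent normal variables with mean zero and a common positive variance. Their $t$ statistic thus converges to the $t_{R-1}$ distribution, as in \citet{ibragimov2010}. In (ii), $|\tilde\beta-\hat\beta_{SSL}|\le n^{-1/2}\log n$ always holds. Under the conditions of Theorem~\ref{Thm2}, $\hat\beta-\hat\beta_{SSL}=O_p(n^{-1/2})$, so the threshold is met with probability tending to one. \eop

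\subsection*{Appendix C}

\noindent{\bf Proof of Theorem~\ref{Thm3}.}
Let $b=\rho_N^{1/2}$. Take a smooth function $v$ supported in $[-1,1]$ with $v'(0)=1$, and for $0<\epsilon\le1$ set
\[
h_N(y)=h(y)+\epsilon b^2v'\{(y-t_0)/b\}.
\]
For large $N$ this function is increasing, and the derivatives $h_N'$ are uniformly Lipschitz on $J$. The two values of $F(t_0\mid z)$ differ by at least a constant times $\epsilon\rho_N$.

Condition on $(Z,L,U)=(z,l,u)$, and let $\eta$ be the change in $F(\cdot\mid z)$. It vanishes for $|y-t_0|>b$, and
\[
\eta(y)=\epsilon b^2F_\varepsilon'\{h(t_0)+\beta\trans z\}\,v'\{(y-t_0)/b\}+O(\epsilon b^3).
\]
Write $\iota=I(|l-t_0|\le b)$. Since $\int v'=0$, we have $|\int_l^\infty\eta|\lesssim\epsilon(b^3\iota+b^4)$. Also $\|\eta\|_1\lesssim\epsilon b^3$. For any bounded Lipschitz function $g$, it follows that
\begin{equation}\label{small}
\Big|\int_l^\infty\eta(y)g(t-y)\dd y\Big|\le\Big|g(t-t_0)\int_l^\infty\eta\Big|+O(b\|\eta\|_1)\lesssim\epsilon(b^3\iota+b^4).
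\end{equation}
Let $g_1$ be the density of $G_1$, and now let $H(t,l)=P\{C(l)\le t\mid Z=z\}$. Integration by parts in (\ref{conv}) shows that the change in $H(t,l)$ is
\[
(G_0-G_1)(t-l)\,\eta(l)+\int_l^\infty\eta(y)g_1(t-y)\dd y .
\]
Apply (\ref{small}) with $g=g_1$ and with $g=g_1'$. The changes in $H$ and in $\partial H/\partial t$ are both at most a constant times
\begin{equation}\label{change}
\epsilon\{b^2\iota\,I(G_0\ne G_1)+b^3\iota+b^4\}.
\end{equation}

The conditional law of $(X^*,\delta^*)$ has the density $e^{A(l)-A(t)}\{A'(t)(1-H)+\partial H/\partial t\}$ on $(l,u)$, and the mass $e^{A(l)-A(u)}\{1-H(u,l)\}$ at the right-censored outcome. Under $P$ both are bounded away from zero, because $1-H(t,l)\ge P(T>u\mid Z=z)$ for $t\le u$. The conditional chi-squared divergence is thus at most a constant times the square of (\ref{change}).

Since $P(|L-t_0|\le b)\lesssim b$, the divergence for one record is $\lesssim\epsilon^2b^5$ in general, and $\lesssim\epsilon^2b^7$ if $G_0=G_1$ in every stratum. By the choice of $b$, it is at most $C\epsilon^2/N$ in both cases, for a constant $C$. The divergence for the whole sample is at most $e^{C\epsilon^2}-1$. For a small fixed $\epsilon$, the total variation distance between the two samples is then at most $1/2$.

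Choose $c_0$ so that the two target values are at least $2c_0\rho_N$ apart. No value of $\check F$ is at distance less than $c_0\rho_N$ from both. The two error probabilities therefore sum to at least $1/2$, and the larger is at least $1/4$. \eop

\end{document}
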